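# SAME SEED, FEWER TESTS: THE EPISODE COST OF CERTIFYING INDEPENDENT UPGRADES WITH REPLAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many simulator episodes are needed to estimate the worst gain over all $2^n$ mixtures of old and new agents? We study this question when each agent has exposure $\lambda/n$, seeds can be replayed with shared residual flags, and only returns are observed. The total exposure $\lambda$ and the accuracy stay fixed as $n$ grows. For $d\ge2$, put $\gamma_d=d(d-2)/(d^2-d-1)$. If the accuracy is fine enough to resolve interactions of order $d$, every adaptive evaluator needs $\Omega(n(\log n)^{\gamma_d})$ episodes. If interactions above order $d$ are negligible, $n(\log n)^{\gamma_d+o(1)}$ episodes suffice. Both conditions are explicit, and they overlap when $\lambda$ is small enough in terms of $d$. The exponents $0,3/5,8/11,15/19,\ldots$ therefore all occur. At every sufficiently fine fixed accuracy, finding a nearly worst mixture takes $\Theta(n\log n)$ episodes, which is strictly more than estimating its gain. The bounds count episodes and allow unlimited computation.

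## 1 INTRODUCTION

Replaying a seed shows how one episode would have ended under different agent versions. The paper *Better Agents, Worse Teams* (Anonymous, 2027) uses this ability to reduce the variance of singleton and pair tests. Its design spends $1+n+\binom n2$ episodes on each seed and leaves a remainder that additional seeds do not reduce. Its information lower bounds concern means and independent returns, and it notes that coupled returns are a richer source of information.

That extra information changes the cost substantially. Hold the total exposure at $\lambda=.32$, as in that paper's 16-agent workflow, and let the team grow. The pairwise remainder tends to about $.019$. Our results show that accuracy $.005$ costs only $n(\log n)^{o(1)}$ replay episodes in total, eventually less than one pairwise batch. Accuracy $.0002$ costs $n(\log n)^{3/5+o(1)}$, and no evaluator achieves a smaller exponent. We ask: *how cheap can a family-wide certificate become when the evaluator may choose every configuration and revisit every seed?*

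The answer depends on a gap between two operations. Checking whether an active agent belongs to a given set takes a constant number of episodes. Learning that agent's name takes about $\log n$. We prove a lower bound on what any combination of checking and naming can achieve, and we construct an evaluator that attains its exponent.

## 2 Problem and the replay model

Encode a deployment by $x\in\{-1,1\}^n$, with $x_i=1$ for an upgraded agent. A seed $s$ determines an activation set $C_s$ and a return function $G_s:\{-1,1\}^n\to[0,1]$. The set contains each agent independently with probability $\lambda/n$, and $G_s$ depends only on the coordinates in $C_s$. Seeds are independent and identically distributed. The residual-flag coupling of Anonymous (2027, Appendix A.2) has exactly these properties. Write

$$F(x)=\mathbb E\,G_s(x),\qquad D_*=\min_xF(x)-F(-\mathbf 1).$$

One *episode* reveals $G_s(x)$ for a chosen seed index and configuration. Choices may depend on all earlier answers. The evaluator cannot read or set $C_s$.

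Let $N(n,\lambda,\varepsilon)$ be the least worst-case number of episodes needed to estimate $D_*$ within $\varepsilon$, with probability at least $2/3$, for every such process. Subtracting $\varepsilon$ from the estimate gives a lower bound on the gain of every mixture simultaneously. Taking a median of repeated runs increases its confidence.

Throughout, $\lambda,\varepsilon>0$ and $d$ are fixed, and implied constants may depend on them. Define

$$\pi_d=\Pr\{\mathrm{Poisson}(\lambda)\ge d\},\qquad \gamma_d=\frac{d(d-2)}{d^2-d-1},\qquad L=\log n.$$

## 3 WHAT CERTIFICATION COSTS

**Theorem 1 (Lower bound for every adaptive design).** *If $d\ge2$ and $\varepsilon<\pi_d/(4(d-1)^2)$, then*

$$N(n,\lambda,\varepsilon)=\Omega\big(n(\log n)^{\gamma_d}\big).$$

*The bound holds for one-round processes in which each return function depends on at most $d$ agents. It already applies to distinguishing $F\equiv1/2$ from $D_*<-2\varepsilon$.*

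The hard process hides a harmful configuration behind noisy parity constraints. Below the stated budget, the noise-free constraints that the evaluator identifies are usually linearly independent, so their signs look random. Partially examined seeds contribute almost nothing. Appendix A gives the proof.

**Theorem 2 (An evaluator attaining the exponent).** *If $d\ge2$ and $\varepsilon>\pi_{d+1}/2$, then for every $\gamma>\gamma_d$,*

$$N(n,\lambda,\varepsilon)=O_\gamma\big(n(\log n)^\gamma\big).$$

*For processes whose return functions each depend on at most $d$ agents, this holds for every $\varepsilon>0$.*

The evaluator chooses a small random set of agents and propagates all possible assignments on that set through several layers of seeds. The resulting statistics reduce the assignments to a short list, which it evaluates on fresh seeds. Appendix B gives the proof.

**Corollary 3 (Exact exponents).** *Let $d\ge2$.*

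1. *If $\pi_{d+1}/2<\varepsilon<\pi_d/(4(d-1)^2)$, then $N=n(\log n)^{\gamma_d+o(1)}$. This interval is nonempty whenever $\lambda<(d+1)/(2(d-1)^2)$.*
2. *For processes whose return functions each depend on at most $d$ agents, the same formula holds for every $\lambda$ and every $\varepsilon<\pi_d/(4(d-1)^2)$.*
3. *For every fixed $\lambda,\varepsilon$, we have $N=o(n\log n)$. As $\varepsilon\to0$, the lower and upper limits in $n$ of $\log(N/n)/\log\log n$ are both*

$$1-(1+o(1))\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}.$$

*Proof.* The first two claims combine the theorems with $\pi_{d+1}\le\lambda\pi_d/(d+1)$. For the third, note that $\pi_d\to0$ and $\gamma_d<1$. Since $\log(1/\pi_d)\sim d\log d$, the largest order allowed in Theorem 1 and the smallest allowed in Theorem 2 are both asymptotic to $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Finally, $1-\gamma_d\sim1/d$. □

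**Where the exponent comes from.** The following calculation is informal and takes $d\ge3$. A budget of $Kn$ episodes can name a fraction $\alpha\approx K/L$ of the agents. About $K\alpha^dn$ seeds then involve only agents that have already been named. These seeds provide consistency checks.

The checks must outnumber the unknown versions in the starting set. A set of density $\rho$ reaches about $K\rho^{d-1}n$ further agents through seeds with $d-1$ members in the set. It can therefore grow only when $\rho\gtrsim K^{-1/(d-2)}$. Equating checks and unknowns gives

$$K(K/L)^d=K^{-1/(d-2)},\qquad\text{or}\qquad K=L^{\gamma_d}.$$

Using only seeds contained in one fixed set would instead require $K\alpha^d\gtrsim\alpha$. That gives the larger exponent $1-1/d$.

## 4 Finding a harmful mixture

An estimate of $D_*$ need not identify a deployment that attains it.

**Theorem 4 (Cost of a witness).** *If $\varepsilon<\pi_1/4$, then $\Theta(n\log n)$ episodes are necessary and sufficient to output $x$ with $F(x)\le\min F+\varepsilon$ with probability at least $2/3$.*

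A witness can contain order $n$ bits of hidden information, each costing order $\log n$ episodes (Appendix C). Together with Corollary 3, this separates measuring the worst loss from locating it.

## 5 Connections to prior work

The activation model, the recording process, and the residual-flag coupling are due to Anonymous (2027). That paper gives coupled confidence bounds for fixed designs and makes no claim of optimal episode cost. Van Doornmalen et al. (2026) study uniform learning of low-degree polynomials from adaptive noisy evaluations, a model without seed replay.

At fixed total exposure, minimizing $F$ is approximately a dense constraint satisfaction problem. Subsampling theorems for such problems (Alon et al., 2003; Barak et al., 2011) have recent refinements in arity and accuracy (Bernasconi et al., 2026; Bei & Wu, 2026). They bound the number of variables needed when constraints on chosen variables can be inspected. Here constraints arrive at random, and learning their variables is the main expense. We use one subsampling theorem as a black box.

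The closest cost model is distributed distribution testing. There, Diakonikolas et al. (2019) save communication by reading some samples in full and checking others against them. The proof of Theorem 4 adapts standard distributed-estimation arguments (Han et al., 2018).

Several other ingredients are established. Isolation by random blocks comes from junta testing (Fischer et al., 2004). Our tree unrolls the higher-order power method (De Lathauwer et al., 2000), and our list construction uses Maurey's sampling argument in the spirit of weak regularity (Frieze & Kannan, 1999). Planted parities are standard hard instances (Feldman et al., 2015), and treating noise as hidden erasure follows information percolation (Polyanskiy & Wu, 2020). The contributions here are the exponents $\gamma_d$, the lower bound against evaluators that revisit seeds, and the evaluator that attains those exponents for arbitrary rewards.

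## 6 Limitations and conclusion

The results are asymptotic and assume equal exposures, exact replay, and return-only observations. The evaluator has large constants and uses exponential computation, so we claim no advantage at the team sizes in the source experiments. Reading or setting the flags would give a stronger access model.

The two theorems leave a factor $(\log n)^{o(1)}$. Between the intervals in Corollary 3, they bracket the exponent without determining it. Within those intervals, they determine how far any redesign of the coupled tests can reduce the exponent.

## A FULL PROOF OF THE LOWER BOUND

### A.1 The two processes

Write $x^e=\prod_{i\in e}x_i$, and fix $z\in\{-1,1\}^n$ and $\theta\in[0,1]$. In a single round, inactive agents emit a neutral symbol and active agents emit a symbol specific to their version. If fewer than $d$ agents are active, the return is $1/2$.

Otherwise, the environment draws a uniform $d$-subset $e$ of the active agents, called the seed's *edge*, and a sign $b$. With probability $\theta$, the seed is *marked* and $b=z^e$. An unmarked seed has an independent fair sign. The return is $(1-bx^e)/2$. By symmetry, $e$ is uniform among the $d$-subsets of $[n]$, so

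$$F_z(x)=\tfrac12-\tfrac12\theta\Pr(|C_s|\ge d)\,\mathbb E_e[x^ez^e].\tag{1}$$

The null process has $\theta=0$ and $F\equiv1/2$. For the planted process, draw $z$ uniformly. The hypothesis on $\varepsilon$ lets us choose

$$\vartheta<1/(d-1),\qquad \theta=\vartheta^2,\qquad \theta\pi_d>4\varepsilon.$$

Since $\mathbb E_z(\mathbb E_ez^e)^2=\binom nd^{-1}$, the planted baseline tends to $1/2$ in probability. Evaluating (1) at $z$ gives $D_*<-2\varepsilon$ with probability $1-o(1)$. It therefore suffices to bound the total variation distance between the two transcript laws by $1/10+o(1)$.

We may strengthen the evaluator. Give every seed an edge, since the evaluator can simulate constant seeds itself. Disclose every sign, and allow an episode to ask any yes/no question about one edge. Fix the evaluator's coins. With budget $m=Kn$, we may assume that it uses only seeds $1,\ldots,m$.

A *cycle* of length $t\ge2$ consists of distinct seeds $s_i$ and distinct agents $v_i\in e_{s_i}\cap e_{s_{i+1}}$, indexed cyclically. The expected number of such cycles is at most

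$$m^tn^t(d^2/n^2)^t=(d^2K)^t.\tag{2}$$

If $d=2$ and $K$ is a small constant, the edges form a forest with probability at least $9/10$. The products $z^e$ on a forest are independent fair signs. Conditional on such edges, the signs have the same law in both processes, which proves this case.

From now on, let $d\ge3$ and $K=cL^{\gamma_d}$, where $c$ is a small constant. For large $n$, we have $1\le K\le L$. Probabilities in A.2–A.4 refer to the null process.

### A.2 Small sets of edges

For $1\le a\le d$ and $at\le n$, the expected number of sets of $t$ seeds covering at most $at$ agents is bounded by

$$\binom mt\binom n{\lfloor at\rfloor}\Big(\frac{at}n\Big)^{dt}\le\big[A_dK(t/n)^{d-1-a}\big]^t,\tag{3}$$

where $A_d$ depends only on $d$. Set

$$\rho=(2A_dK)^{-1/(d-2)},\qquad r=(d-1)\vartheta<1,\qquad \ell=\left\lceil\frac{8\log L}{\log(1/r)}\right\rceil.$$

With probability $1-o(1)$, all of the following hold.

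- **(E1)** Every set of $t\le\rho n$ seeds covers at least $t$ agents.
- **(E2)** Every set of $t\le n/L^5$ seeds has at least $t/2$ agents of odd degree.
- **(E3)** Only $n^{o(1)}$ seeds lie on cycles of length at most $\ell$.

For (E1), take $a=1$ in (3). The terms are at most $2^{-t}$, and each tends to zero.

For (E2), take $a=d/2+1/4$. The bracket is $O(L^{-1/4})$ uniformly, so the sum tends to zero. A set covering $v>at$ agents has at least $2v-dt>t/2$ agents of degree one.

Property (E3) follows from (2), $\ell=O(\log L)$, and Markov's inequality.

### A.3 Few identified edges close a constraint

Put $q=\lfloor\frac18\log_2n\rfloor$. Immediately after the $q$th question about a seed, reveal its whole edge for free. Let $H$ be the final set of revealed seeds, and let $A$ be the agents they cover. Then $|A|\le dm/q$. Call a revealed seed *closing* if all its agents occur in earlier revealed edges.

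Conditional on the transcript so far, unrevealed edges are independent and uniform on their sets of consistent values. Let $f_s$ be the corresponding density relative to a uniform edge, frozen just before revelation. Each $f_s$ evolves as a martingale, and $\|f_s\|_2^2=\|f_s\|_\infty$.

One question at most doubles $\|f_s\|_2^2$ in conditional expectation. Dividing it by two for each question about $s$ therefore gives a supermartingale. Martingale increments at different times are orthogonal, and each question changes only one density. At termination,

$$\mathbb E\|f_s\|_\infty\le2^q,\qquad \mathbb E\Big\|\sum_s(f_s-1)\Big\|_2^2\le m2^q.\tag{4}$$

When seed $s$ is revealed, its conditional probability of closing is the $f_s$-mass of edges inside the currently covered set. That set is contained in $A$. Summing over seeds and applying Cauchy–Schwarz gives

$$\mathbb E\,\#\{\text{closing seeds}\}\le\mathbb E\sum_s\langle f_s,\mathbf 1\{e\subseteq A\}\rangle\le m(dK/q)^d+\sqrt{m2^q}.\tag{5}$$

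### A.4 Two rounds of thinning

Retain each seed of $H$ independently with probability $\vartheta$, obtaining $H_1$. Thin $H_1$ in the same way to obtain $M$. Regard edges as vectors over $\mathbb F_2$, and let $V$ be the span of those in $M$.

**Lemma 5.** *For sufficiently small $c$, with probability at least $9/10-o(1)$, the edges of $M$ are linearly independent and*

$$\Pr_{e,e'}(e+e'\in V)\le n^{-5/2}\tag{6}$$

*for fresh independent uniform edges $e,e'$.*

*Proof.* We show that every $Y\subseteq M$ with at most $2d$ agents of odd degree is small.

*First thinning.* Give each nonclosing seed in $H$ a *pivot*: one of its agents that is absent from all earlier revealed edges. Draw an arc $s\to s'$ when $s'\ne s$ contains the pivot of $s$. Pivots are distinct and arcs go forward in revelation order. A seed with a pivot has indegree at most $d-1$, and a closing seed has indegree at most $d$. Thus at most $2(d-1)^j$ paths with $j$ arcs end at a given seed.

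Let $H'$ consist of the seeds that start a path within $H_1$ which either ends at a closing seed or has $\ell$ arcs. Paths with zero arcs are allowed. Counting surviving paths and using (5),

$$\mathbb E|H'|\le\frac2{1-r}\mathbb E\,\#\{\text{closing seeds}\}+2mr^\ell
\le\big(O(c^{d+1+1/(d-2)})+o(1)\big)\rho n.$$

The last step uses $\gamma_d(d+1+1/(d-2))=d$. Choose $c$ so that $|H'|\le\rho n$ with probability at least $9/10$.

If a seed of $Y$ has a pivot of even degree in $Y$, an arc leads from it to another seed of $Y$. Follow such arcs from any seed in $Y\setminus H'$. In fewer than $\ell$ steps, the path must stop at a seed whose pivot has odd degree. There are at most $2d$ such endpoints, each reachable in this way from at most $d^\ell=n^{o(1)}$ seeds. Hence $|Y\setminus H'|\le n^{o(1)}$, and $Y'=Y\cap H'$ has at most $n^{o(1)}$ agents of odd degree.

*Second thinning.* By (E1) and Hall's theorem, all seeds in $H'$ can be given new, distinct pivots. Choose them before the second thinning, and define arcs by the same rule. Every indegree is now at most $d-1$. The expected number of paths with $\ell$ arcs in $M\cap H'$ is at most $mr^\ell\le n/L^7$. With probability $1-o(1)$, there are at most $n/L^6$.

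Follow arcs within $Y'$. Each starting seed either begins one of these long paths or, in fewer than $\ell$ steps, reaches an odd pivot or a cycle of length at most $\ell$. By (E3), simultaneously for all the sets $Y$ under consideration,

$$|Y|\le n/L^6+n^{o(1)}\le n/L^5.$$

Property (E2) now gives $|Y|\le4d$. It also forces $Y=\varnothing$ when all degrees are even. This proves linear independence.

Consequently, $e+e'\in V$ implies that $e+e'$ is a sum of at most $4d$ of the $m$ edges. If $t+2$ independent edges sum to zero, they cover at most $d(t+2)/2$ agents. For $t\le4d$, this has probability $O(n^{-d(t+2)/2})$. Averaged over the $m$ edges, the probability of such a short representation is therefore at most

$$\sum_{t=0}^{4d}m^t\,O(n^{-d(t+2)/2})=O(n^{-d}).$$

Markov's inequality and $d\ge3$ give (6). □

### A.5 Comparing transcripts

Let $P_0$ be the null law of the transcript $\mathcal T$ together with $M$. Let $P_1$ be the planted law, with $M$ now denoting the marked seeds in $H$. Each transcript is a product event across seeds. Hence

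$$\frac{P_1(\mathcal T,M)}{P_0(\mathcal T,M)}
=\mathbb E_z\prod_{s\in M}(1+b_sz^{e_s})\prod_{s\notin H}(1+\theta b_s\phi_s(z)),
\qquad \phi_s(z)=\mathbb E_e[f_s(e)z^e].$$

On the event of Lemma 5, the first product is the density of the uniform law on solutions of $z^{e_s}=b_s$, $s\in M$. Under that law, every character outside $V$ has mean zero. Equation (6) therefore gives

$$\mathbb E\phi_s^2\le\|f_s\|_\infty^2n^{-5/2}.$$

The second product is at least $1-\sum_{s\notin H}|\phi_s|$. Using (4),

$$D_{\rm TV}(P_0,P_1)=\mathbb E_{P_0}(1-P_1/P_0)_+
\le\tfrac1{10}+o(1)+m2^qn^{-5/4}
=\tfrac1{10}+o(1).$$

This proves Theorem 1. □

## B FULL PROOF OF THE UPPER BOUND

We use two standard results.

**Subsampling** (Barak et al., 2011; Bei & Wu, 2026). Fix $d$, and give each tuple in $[n]^d$ a payoff function $\{-1,1\}^d\to[0,1]$. Let $R$ be a uniform subset of a prescribed size tending to infinity. The minimum average payoffs over $R^d$ and $[n]^d$ differ by $o(1)$ in probability, uniformly over the payoffs.

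**A maximal inequality.** For $k$ functions bounded in absolute value by $\mathcal E$, the largest error of their empirical means on $m$ independent samples has expectation

$$O\Big(\sqrt{\log(2k)\,\mathbb E\mathcal E^2/m}\Big).\tag{7}$$

This follows from symmetrization and the subgaussian maximum bound.

### B.1 From a seed to a record

Put $\Lambda=(1+\lambda)^d$, and let $B$ be a large constant to be chosen last. For each seed, assign the agents independently to $B$ random blocks. Run all $2^B$ configurations that are constant on blocks. Call a block *relevant* if this table depends on it. Call the seed *clean* if its active agents lie in distinct blocks.

We define a *record* $(v,g)$, with $v\in[n]^d$ and $g:\{-1,1\}^d\to[0,1]$. Initially, fill the positions of $v$ with independent uniform dummy agents. If more than $d$ blocks are relevant, set $g=1/2$ and stop.

Otherwise, assign the relevant blocks to positions by a uniform injection, and let $g$ be their table. For each relevant block, fix a block-constant background on which flipping it changes the return. Flip its agents in index order. Binary search along this path finds, in at most $\lceil\log_2n\rceil$ episodes, an agent whose flip changes the return. Put that agent in the block's position. This defines $v$ whether or not we actually pay to *identify* it.

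Nondummy entries are distinct active agents. Summing over their possible positions gives

$$\Pr(v=w)\le\Lambda n^{-d},\qquad \Pr(v=w,\ \text{unclean})\le O(1/B)\,n^{-d}.\tag{8}$$

For the second bound, conditioning on at most $d$ specified agents being active leaves $O(1)$ active pairs in expectation. Each pair shares a block with probability $1/B$.

We can *screen* position $i$ against a set $A_i$ using at most one episode. A dummy is checked directly. For a relevant block, use its background and upgrade only the block's members in $A_i$. The screen passes if the return differs from that with the whole block old.

On a clean seed, the screen passes exactly when $v_i\in A_i$. On any seed, a nondummy position passes only if its block has an active agent in $A_i$. For sets chosen before using the seed, the same summation as in (8) gives

$$\Pr(\text{all screens in }I\text{ pass})\le\Lambda\prod_{i\in I}|A_i|/n.\tag{9}$$

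For $a\in\{-1,1\}^d$, define

$$W_a(w)=\frac{n^d}{\Lambda}\mathbb E[g(a)\mathbf 1\{v=w\}]\in[0,1],\qquad
\widetilde F_R(x)=\frac\Lambda{|R|^d}\sum_{w\in R^d}W_{x_w}(w),$$

where $x_w=(x_{w_1},\ldots,x_{w_d})$. The family $W_a(w)$ is invariant under simultaneous permutations of $a$ and $w$. A clean seed with at most $d$ relevant agents satisfies $G_s(x)=g(x_v)$. Thus

$$\|\widetilde F_{[n]}-F\|_\infty\le\pi_{d+1}/2+O(1/B)+o(1).\tag{10}$$

The first term is absent if every return function depends on at most $d$ agents.

### B.2 A tree that controls the objective

Assume $\gamma_d<\gamma<1$, and set $K=L^\gamma$ and $\alpha=K/L$. Since $\gamma>\gamma_d\ge(d-2)/(d-1)$, there is a $\beta$ with

$$\beta>\max\{1-\gamma,\ d-(d+1)\gamma\},\qquad (d-2)\beta<\gamma.$$

Put $\rho=L^{-\beta}$. For a sufficiently small fixed $\delta>0$,

$$K\rho^{d-2}\ge L^\delta,\qquad \rho L^\delta\le\min\{\alpha,K\alpha^d\}.\tag{11}$$

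Choose a uniform set $R$ of $\lceil\rho n\rceil$ agents. By subsampling, it suffices to estimate $\min\widetilde F_R$.

Start with one leaf in each of $d$ positions. Visit positions $2,\ldots,d,1,2,\ldots$ cyclically. At step $j$, replace the current position by a new node whose children are the nodes in the other positions. Give leaves density $\rho$, and give this new node density $\min\{\alpha,\rho L^{j\delta}\}$.

After a constant number $J$ of steps, all current nodes have density $\alpha$. Join them to a root of density $\rho L^\delta$. Duplicate shared subexpressions to obtain a tree of constant size. Distinguish one copy of the original leaf in position 1.

For a nonleaf node $t$ of density $\alpha_t$, with children of densities $\alpha_i$, set

$$m_t=\Big\lceil n\alpha_t\Big/\prod_i\alpha_i\Big\rceil.$$

For $j\ge2$, the node from step $j$ has the node from step $j-1$ as a child. All children have density at least $\rho$. Hence (11) gives $m_t\le Kn+1$, including at step 1 and at the root.

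Fix $a$ and write $W=W_a$. For signed measures, let

$$W(\mu_1,\ldots,\mu_d)=\sum_vW(v)\prod_i\mu_i(v_i).$$

Let $u_R$ and $u$ be the uniform measures on $R$ and $[n]$. Each leaf receives its own function $y:R\to[-1,1]$ and carries the measure $y\,u_R$. An internal node in position $l$ carries $h\,u$, where

$$h(w)=W(\mu_1,\ldots,\mu_{l-1},\delta_w,\mu_{l+1},\ldots,\mu_d).$$

Here the $\mu_i$ are its children's measures, and $\delta_w$ is a point mass. Inductively, $|h|\le1$. The root applies $W$ to its children's measures and outputs $\Phi_a(\mathbf y)$. This is a multilinear form in the leaf functions, with a kernel bounded by one.

Let $\|y\|_\Phi$ be the maximum of $|\Phi_a|$ over $a$ and all other leaf functions, with $y$ at the distinguished leaf.

**Lemma 6.** *With probability $1-o(1)$ over $R$, all $x,x'\in\{-1,1\}^R$ satisfy*

$$|\widetilde F_R(x)-\widetilde F_R(x')|\le d2^d\Lambda\,\|(x-x')/2\|_\Phi^{\,2^{-J}}+o(1).$$

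*Proof.* Fixing all but one coordinate of $W_a$ gives a bounded function on $[n]$. There are polynomially many products of two such functions. By Hoeffding's inequality, with probability $1-o(1)$, every product has averages on $R$ and $[n]$ differing by $o(1)$. Each $h^2$ is a combination of these products with total absolute weight at most one. The same comparison therefore holds for every $h^2$.

Assign $y_i$ to every copy of original leaf $i$. Let $\zeta_j$ be the value of $W$ on the current $d$ measures after step $j$. If that step creates $h$, then $\zeta_j=\int h^2\,du$. Moreover, $\zeta_{j-1}$ is the integral of $h$ against the replaced measure. Cauchy–Schwarz and the comparison above give

$$\zeta_{j-1}^2\le\zeta_j+o(1).$$

Iterating yields

$$|W_a(y_1u_R,\ldots,y_du_R)|\le\|y_1\|_\Phi^{\,2^{-J}}+o(1).$$

Finally, expand $\widetilde F_R(x)$ over $a$ using the functions $(1+a_ix)/2$. Replace $x$ by $x'$ one position at a time, and use permutation invariance to move that position first. □

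### B.3 Estimating the tree for all assignments

Give each nonleaf node $m_t$ fresh records. Leaves keep their exact measures. At an internal node in position $l$, define

$$\widehat\mu_t=\frac1{m_t}\sum_{s=1}^{m_t}\frac{g_s(a)}\Lambda
\prod_{i\ne l}\big(n\widehat\mu_i(v_{s,i})\big)\,\delta_{v_{s,l}}.\tag{12}$$

At the root, use all $d$ factors and omit the point mass, obtaining $\widehat\Phi_a$. Conditional on its children, each sampled operation has the exact operation as its mean.

**Lemma 7.** *For every choice of $R$,*

$$\mathbb E\max_{a,\mathbf y}|\widehat\Phi_a(\mathbf y)-\Phi_a(\mathbf y)|=O(L^{-\delta/2}).$$

*Proof.* Define $\nu_t$ by (12) with every leaf function and every factor $g_s(a)/\Lambda$ replaced by one. Then $|\widehat\mu_t|\le\nu_t$ for all inputs. Using counting-measure norms, put

$$U_t=\mathbb E\|\nu_t\|_1^2,\qquad Q_t=\mathbb E\,n\|\nu_t\|_2^2.$$

Leaves have $U_t=1$ and $Q_t\le1/\rho$. Different children use independent records. Separating squared means from variances and applying (8) gives

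$$U_t\le\Lambda^2\prod_iU_i+\frac\Lambda{m_t}\prod_iQ_i,\qquad
Q_t\le\Lambda^2\prod_iU_i+\frac{\Lambda n}{m_t}\prod_iQ_i.$$

By induction, $U_t=O(1)$ and $Q_t=O(1/\alpha_t)$.

Replace sampled operations by exact ones, proceeding from the root downward. When node $t$ is replaced, its ancestors are already exact. The output is thus the integral against $\widehat\mu_t$ of a function bounded by $Z$, where $Z$ is the product of $\|\nu\|_1$ over the other maximal sampled subtrees. This variable is independent of the subtree at $t$, and $\mathbb EZ=O(1)$. At the root, take $Z=1$.

By multilinearity, it suffices to consider the $2^{O(\rho n)}$ sign-valued leaf inputs. Condition on all records except those of $t$, and apply (7). The envelope has second moment at most $Z^2\Lambda\prod_i n\|\nu_i\|_2^2$. The expected maximum change is consequently

$$O\left(\sqrt{\frac{\rho n}{m_t\prod_i\alpha_i}}\right)
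=O\big(\sqrt{\rho/\alpha_t}\big)=O(L^{-\delta/2}).$$

Sum over the constant number of nodes. □

To implement (12), work upward with support sets $A_t$, taking $A_t=R$ at leaves. Screen each record against its children's sets, and identify only the records that pass. At an internal node, let $A_t$ contain their output agents. These sets do not depend on $a$ or $\mathbf y$.

By (9), independence, and induction, the expected number of records passing at $t$ is $O(\alpha_tn)$. The expected episode cost is therefore

$$O(2^BKn+\alpha nL)=O(2^BKn).\tag{13}$$

Screening can omit a nonzero term only if that term uses an unclean record. Expand (12) over one record per nonleaf node. Use the second bound in (8) at one node and the first bound elsewhere. This shows that all terms using an unclean record have a common envelope with expected total mass $O(1/B)$.

The implemented forms thus have expected uniform error $O(1/B)+o(1)$, where the implied constant is independent of $B$.

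### B.4 A short list of assignments

Fix $\eta>0$. For large $B$ and $n$, the implemented forms have uniform error at most $\eta$ with probability at least $.95$. Work on this event.

Use these forms to define an estimated version of $\|\cdot\|_\Phi$. Select a maximal list $\mathcal N\subseteq\{-1,1\}^R$ whose pairwise half-differences have estimated seminorm greater than $2\eta$. Distinct list members then have true half-distance greater than $\eta$. Every assignment has true half-distance at most $3\eta$ from some member.

The list has polynomial size. To see this, write the kernel of $\Phi_a$ as $\kappa_a(v,w)$, where $v$ is the distinguished leaf and $w$ collects the others. Then

$$\|y\|_\Phi\le\sum_a\mathbb E_w\big|\mathbb E_{v\in R}\kappa_a(v,w)y(v)\big|.$$

For a fixed assignment, replacing the inner average by $k$ independent samples has expected error at most $2^d/\sqrt k$ in this sum of $L_1$ norms. Some labeled sample attains that bound. Two assignments represented by the same labeled sample have half-distance at most $2^d/\sqrt k$. Taking $k=\lceil4^d/\eta^2\rceil$ gives $|\mathcal N|\le(2n)^k$.

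Draw $n$ fresh records, screen every position against $R$, and identify those that pass. The statistic

$$\frac1n\sum_s(n/|R|)^d\,\mathbf 1\{v_s\in R^d\}\,g_s(x_{v_s})$$

has mean $\widetilde F_R(x)$. By (7), its expected maximum error on $\mathcal N$ is $O(\sqrt{L/(n\rho^d)})=o(1)$. Omitted unclean records add $O(1/B)$. By (9), the cost is within (13).

Take the smallest estimate on the list, and subtract a baseline mean from $n$ fresh episodes. Lemma 6, subsampling, and (10) show that, with probability at least $.9-o(1)$, the error is at most

$$\pi_{d+1}/2+d2^d\Lambda(3\eta)^{2^{-J}}+O(1/B)+o(1).$$

Choose $\eta$ and then $B$ to make this less than $\varepsilon$. The first term disappears for return functions of at most $d$ agents. Finally, stop the evaluator if it exceeds ten times the bound on its expected cost. The success probability remains above $2/3$, which proves Theorem 2. □

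## C FULL PROOF OF THE WITNESS BOUND

For the upper bound, choose $d$ and $B$ so that (10) is at most $\varepsilon/4$, and identify $O(n)$ records. Hoeffding's inequality and a union bound estimate $\widetilde F_{[n]}$ within $\varepsilon/4$ at all $2^n$ configurations. Output an empirical minimizer. This uses $O(n\log n)$ episodes.

For the lower bound, use (1) with $d=1$, a uniform $z$, and a fixed $\theta<1$ satisfying $\theta\pi_1>4\varepsilon$. For large $n$, a successful output differs from $z$ on at most a fixed fraction $\kappa<1/4$ of the coordinates. Success probability $2/3$ would thus give an expected error fraction at most $2\kappa/3+1/3<1/2$.

As before, give every seed an edge and fix the evaluator's coins. A seed is a pair $(v,b)$ with probability $(1+\theta bz_v)/(2n)$, and each episode asks a yes/no question about that pair. Let $P_z$ be the transcript law for budget $m$, and let $z^i$ be $z$ with coordinate $i$ flipped.

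Transcript probabilities factor over seeds, so the log likelihood ratio is a sum of one term per seed. Fix all seeds except $s$. The evaluator becomes a binary decision tree on that seed. The conditional mean of its term is the KL divergence between the two leaf distributions, which is at most their $\chi^2$ divergence.

A nonempty leaf $E$ has probability at least $(1-\theta)|E|/(2n)$ under every $z$. Flipping $z_i$ changes that probability by at most $1/n$, and changes it for at most $|E|$ indices $i$. Summed over $i$, the seed's contribution is therefore $O(\#\{\text{nonempty leaves}\}/n)$.

Put $q=\lfloor\frac12\log_2n\rfloor$. At most $\sqrt n$ leaves have depth at most $q$. The number of deeper nonempty leaves is at most $O(n)$ times the conditional probability that the seed receives more than $q$ questions. At most $m/q$ seeds receive that many. Summing over seeds gives

$$\sum_{i=1}^nD_{\rm KL}(P_z\|P_{z^i})=O(m/\sqrt n+m/q).$$

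By Pinsker's inequality, the expected fraction of wrong coordinates is at least

$$\frac12-O\left(\sqrt{\frac m{n\log n}}\right).$$

This bound persists after averaging over the evaluator's coins. It forces $m=\Omega(n\log n)$ and proves Theorem 4. □
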